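# Conditional QA-Calibration on Overlapping Groups with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

QA-calibration asks that the confidence scores of a question-answering (QA) system be accurate within each group of question-and-answer pairs. Manggala et al. (2025) proved a distribution-free guarantee that covers every group and every issued score, provided the groups are disjoint and each is well sampled. We remove both conditions. For any $K$ groups, we learn one score from i.i.d. data that, with probability $1-\alpha$, has error at most $\epsilon$ on every group at every issued value. The score is withheld on at most a $\gamma$ fraction of inputs, and we show that some abstention is unavoidable once groups overlap. For $K\ge4\log_2(1/\epsilon)$, the sample complexity is

$$\Theta\!\left(\frac{K\log(K/\epsilon\alpha)}{\gamma\,\epsilon^{3}}\right),$$

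with upper and lower bounds matching up to a universal constant. The guarantee tolerates proxy labels and nearly preserves the Brier score.

## 1 Introduction

A language model that answers a question can also report how sure it is. The report helps a user only if it matches the model's accuracy on questions like hers. Manggala et al. (2025) call this property *QA-calibration*. Their method, QA binning, fixes a partition of the QA pairs and runs the histogram binning of Gupta and Ramdas (2021) inside each part.

Their main result (Theorem 3.1) assumes that the $N$ calibration scores are distinct and that every group contains at least $b\ge2$ of them, where $b$ is the bin size. It states that, with probability at least $1-\alpha$, the calibration error on every pair of a group and an issued score is at most

$$\epsilon_b+\nu,\qquad \epsilon_b=\sqrt{\frac{\log(2N/b\alpha)}{2(b-1)}}. \tag{1}$$

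Here $\nu$ measures the bias of the labels used for calibration.

The strength of (1) is that it has no exceptions, however rarely a score is issued. Its restriction is that the groups must be disjoint. Questions can be divided by topic, by language, by format, or by kd-trees built on different embeddings, and one would like a single score that is valid for all these divisions. Applying (1) to their common refinement requires $b$ points in every intersection. Ten partitions with 128 parts each have 1280 groups, but up to $2^{70}$ intersections.

Multicalibration (Hébert-Johnson et al., 2018) allows overlap, and Manggala et al. name it as a direction for future work. However, the best known guarantees (Collina et al., 2026; Noarov and Roth, 2026; Okoroafor, 2026) weight each group–score pair by its probability. They say nothing about a sufficiently rare pair, so they do not give a statement like (1).

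**Our Contributions:**

1. We extend the guarantee (1) to arbitrary overlapping groups, with no condition on their sizes (Theorem 3.1). The cost is abstention on a known region, whose probability grows nearly linearly in the number of groups. The new score is also nearly as accurate as the elicited one. A variant never abstains on well-sampled intersections and contains (1) as a special case (Corollary 3.2).

2. We prove a lower bound for all algorithms that matches in $K$, $\epsilon$, $\alpha$ and the abstention rate, including the logarithm (Theorem 3.3). It also shows that without abstention no finite sample suffices, even for two partitions with no small group.

3. We give a procedure that certifies any discretized score by deleting some group–score pairs (Theorem A.2). It selects among exponentially many sets of deletions and validates its choice on the same data, without a union bound over those sets. This step is what makes the rate tight.

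## 2 Defining QA-calibration for Overlapping Groups

### 2.1 Notation

Let $Q$ be a question, $A$ the model's answer, $H\in[0,1]$ its elicited confidence, and $Y\in\{0,1\}$ the indicator that the answer is correct. The calibrator observes a proxy label $\tilde Y\in[0,1]$, which may equal $Y$.

We sort inputs by a real *key* $T$ whose law has no atoms. If the scores are almost surely distinct, as in (1), we take $T=H$. Otherwise $T$ is an independent uniform variable drawn for each input. Write $X=(Q,A,H,T)$. The data are $N$ i.i.d. copies of $(X,\tilde Y)$ from an unknown distribution $P$. Expectations involving $X$ refer to a fresh input, with the fitted calibrator held fixed.

The *groups* $G_1,\dots,G_K$ are fixed measurable sets of QA pairs. We write $x\in G_k$ when the QA pair of $x$ lies in $G_k$, and $\beta(x)\in\{0,1\}^K$ for the vector of memberships. A set $\{\beta=s\}$ is an *intersection*.

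A *calibrator* $g$ maps each input to one of finitely many scores in $[0,1]$, or to the symbol $\bot$, meaning that no score is issued.

### 2.2 QA-calibration with Abstention

**Definition 2.1.** A calibrator $g$ is *$\epsilon$-QA calibrated* if

$$\big|\,\mathbb E[Y\mid X\in G_k,\ g(X)=p]-p\,\big|\le\epsilon$$

for every $k$ and every $p\ne\bot$ such that the conditioning event has positive probability.

We call these conditioning events *cells*. For disjoint groups, one can withhold the score on any doubtful cell without affecting the rest. For overlapping groups this fails.

**Example 2.1.** Four equally likely kinds of question all receive the score $0.8$. Their accuracies are:

| | Multiple choice | Free form |
|---|---|---|
| Geography | 0.6 | 1.0 |
| Medicine | 1.0 | 0.6 |

The score is exactly calibrated on both rows and both columns. If it is withheld on medicine, each column has error $0.2$.

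Thus one deletion can force others. The cells that finally survive depend on the same labels that are used to check them.

## 3 Achieving Posthoc QA-calibration on Overlapping Groups

Our scheme has two steps. The first proposes a score for which no chain of deletions can remove much mass. The second chooses the deletions.

Fix $\epsilon\in(0,1/2]$ and $\alpha\in(0,1)$, and put

$$m=\lceil 8/\epsilon\rceil,\quad r=\frac1{2m},\quad \lambda=\frac{\epsilon}{16},\quad J=Km,\quad \delta=\frac\alpha7,\quad L=\log\frac{3J}{\delta}.$$

Scores lie on the grid $V=\{v_1,\dots,v_m\}$, where $v_i=(2i-1)r$. Note that $r\le\lambda$. The $J$ cells are indexed by $\mathcal J=[K]\times V$. An index $j=(k,v)$ *covers* the pair $(x,v')$ if $x\in G_k$ and $v'=v$.

### 3.1 Step 1: Proposing a Score

A *signed list* is a possibly empty sequence of distinct indices $j_1,\dots,j_s\in\mathcal J$ with signs $\sigma_1,\dots,\sigma_s\in\{\pm1\}$. It defines a function $\chi(x,v)$, equal to the sign of the first index that covers $(x,v)$, and to zero if there is none. Such a list records a chain of deletions and the direction of the error on each deleted piece.

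Let $\mathcal F$ consist of two kinds of test function:

- $\phi=\lambda\chi$, for every signed list;
- $\phi(x,v)=\frac18(h-v)\,\mathbf 1\{\text{no }j\in R\text{ covers }(x,v)\}$, for every $R\subseteq\mathcal J$, where $h$ is the elicited score of $x$.

The first kind controls abstention and the second controls accuracy. Since $|\mathcal F|\le(2J+1)^J+2^J\le(3J)^J$, we have

$$\log(|\mathcal F|/\delta)\le JL. \tag{2}$$

For $\phi\in\mathcal F$ define

$$\ell_\phi(x,v,y)=\phi(x,v)(y-v)-r|\phi(x,v)|.$$

Because $|y-v|\le1-r$, we have $|\ell_\phi|\le|\phi|\le1/8$.

**Algorithm 1 (Proposal).** *Input:* $n$ calibration points.

1. Draw $M\sim\mathrm{Poisson}(n/2)$, replace it by $\min(M,n)$, and keep the first $M$ points. Relabel them so that their keys satisfy $\tau_1<\dots<\tau_M$. Set $\tau_0=-\infty$, $\tau_{M+1}=\infty$, and $W_0(\phi)=1$ for all $\phi$.
2. For $t=1,\dots,M+1$, draw an independent uniform seed $u_t\in[0,1]$. Let $c_t(x,v)=\sum_\phi W_{t-1}(\phi)\phi(x,v)$, and define $f_t(x)$ as follows.
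   - If $c_t(x,v_1)\le0$, it is $v_1$.
   - Otherwise, if $c_t(x,v_m)\ge0$, it is $v_m$.
   - Otherwise take the least $i$ with $c_t(x,v_{i+1})\le0$. The value is $v_i$ if $u_t<\frac{|c_t(x,v_{i+1})|}{c_t(x,v_i)+|c_t(x,v_{i+1})|}$, and $v_{i+1}$ if not.

   If $t\le M$, set $W_t(\phi)=W_{t-1}(\phi)\big(1+\ell_\phi(x_t,f_t(x_t),\tilde y_t)\big)$.
3. Return the function $f$ that equals $f_t$ on inputs with key in $(\tau_{t-1},\tau_t]$.

### 3.2 Step 2: Certifying the Score

Given $f$, let $C_{(k,v)}=G_k\cap\{f=v\}$. Deleting the cells in $R\subseteq\mathcal J$ means abstaining on $U_R=\bigcup_{j\in R}C_j$. On a second sample, define for each set $E$ of inputs

$$n_E=\#\{i:x_i\in E\},\qquad \Delta_E=\sum_{i:\,x_i\in E}\big(\tilde y_i-f(x_i)\big).$$

We measure how much miscalibration further deletions could expose by

$$\Phi(R)=\max_{j_1,\dots,j_s}\ \sum_{l=1}^s\Big(|\Delta_{E_l}|-\frac\epsilon4\,n_{E_l}\Big),\qquad E_l=C_{j_l}\setminus U_{R\cup\{j_1,\dots,j_{l-1}\}}. \tag{3}$$

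The maximum is over sequences of distinct indices outside $R$. The empty sequence is allowed, so $\Phi\ge0$. The *cost* of $R$ is

$$\Psi(R)=\frac\epsilon4\,n_{U_R}+\Phi(R).$$

**Algorithm 2 (Certification).** *Input:* a score $f$ with values in $V$, and $n$ fresh calibration points.

1. Draw $\hat R\subseteq\mathcal J$ from the distribution
$$\pi(R)\ \propto\ (J/\delta)^{|R|}\exp\!\big(-\epsilon\,\Psi(R)/2\big).$$
2. Return $g$, equal to $\bot$ on $U_{\hat R}$ and to $f$ elsewhere.

Two properties of $\Psi$ drive the analysis. The pieces in (3) are disjoint, so one data point changes $\Psi$ by at most 2, however many groups contain it. Also, deleting a visibly miscalibrated cell always lowers $\Psi$, because $\Phi$ has already charged for the damage to other cells.

**Training Process.** Take two disjoint subsamples of size $n=\lfloor N/2\rfloor$. Run Algorithm 1 on the first and Algorithm 2 on the second. If the number $\gamma$ in Theorem 3.1 is at least 1, return $g\equiv\bot$ instead.

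**Test Process.** Compute $f(x)$ and report it, unless some index in $\hat R$ covers $(x,f(x))$. When $T=H$, the fitted calibrator is a deterministic function of the question, the answer and the elicited score.

### 3.3 Distribution-Free Analysis

**Definition 3.1 (Conditional QA-calibration).** An algorithm is *$(\epsilon,\alpha,\gamma)$-conditionally QA calibrated* if, for every $P$, with probability at least $1-\alpha$ its output $g$ is $\epsilon$-QA calibrated and satisfies $P(g(X)=\bot)\le\gamma$.

For one partition and $\gamma=0$, this is the notion of Manggala et al.

**Definition 3.2 (Misspecified labels).** The proxy has *misspecification at most $\nu$* if $|\mathbb E[\tilde Y-Y\mid H,\beta(X)]|\le\nu$ almost surely.

Manggala et al. condition on $H$ alone, but (1) already needs the conditioning on $\beta$. To see this, take two equally likely groups, independent of $H$. Let $Y$ indicate the first group and let $\tilde Y=1-Y$. Both labels have mean $1/2$ given $H$, yet QA binning has error 1. We therefore read (1) with Definition 3.2.

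**Theorem 3.1 (Distribution-free guarantee for overlapping groups).** *Let $G_1,\dots,G_K$ be arbitrary groups, and let the proxy have misspecification at most $\nu$. For $\epsilon\in(0,1/2]$ and $\alpha\in(0,1)$, set*

$$\gamma=\frac{2100\,JL}{N\epsilon^2}=O\!\left(\frac{K\log(K/\epsilon\alpha)}{N\epsilon^3}\right).$$

*With probability at least $1-\alpha$, the trained calibrator $g$ satisfies all of the following.*

1. *It is $(\epsilon+\nu)$-QA calibrated.*
2. *$P(g(X)=\bot)\le\gamma$.*
3. *$\mathbb E\big[\mathbf 1\{g(X)\ne\bot\}\big((g(X)-Y)^2-(H-Y)^2\big)\big]\le\epsilon^2/8+4\nu^2$.*

All proofs are in Appendix A.

**Comparing Theorem 3.1 with QA Binning.** Put $b=L/(2\epsilon^2)$, so that $\gamma=4200\,Jb/N$. If $\gamma<1$, then $L\le\log(2N/b\alpha)$, and hence $\epsilon\le\epsilon_b$. So the bound (1) holds on all overlapping groups at once. The withheld mass amounts to a constant number of bins of size $b$ per cell, and the number of intersections plays no role. Part 3 has no counterpart in (1).

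The two methods can be combined, so that abstention occurs only where QA binning has no guarantee.

**Corollary 3.2.** *Assume the scores are almost surely distinct, and fix $b\ge2$. Let $\mathcal X_0$ be the union of the intersections that contain at least $b$ points of a separate sample of size $N$. On $\mathcal X_0$, use QA binning fitted to that sample within each intersection. Elsewhere, use our calibrator trained for the groups $G_k\setminus\mathcal X_0$.*

*The result never abstains on $\mathcal X_0$. With probability at least $1-2\alpha$, it is $(\max\{\epsilon,\epsilon_b\}+\nu)$-QA calibrated for $G_1,\dots,G_K$ and abstains with probability at most $\gamma$.*

Under the hypotheses of (1), $\mathcal X_0$ is the whole space. Our calibrator is then never used, and (1) is recovered.

The next result shows that the value of $\gamma$ is optimal, even for algorithms that ignore part 3.

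**Theorem 3.3 (Matching lower bound).** *There is a universal $c>0$ with the following property. For $\epsilon\le1/64$ and $K\ge4\log_2(1/\epsilon)$, there is a family of at most $K$ groups on which, for all $\alpha,\gamma\in(0,1/4]$, every $(\epsilon,\alpha,\gamma)$-conditionally QA calibrated algorithm needs*

$$N\ \ge\ c\,\frac{K\log(K/\epsilon\alpha)}{\gamma\,\epsilon^3}.$$

*This holds with true labels, with distinct scores, with every group of probability at least $1/(2K)$, and for calibrators that randomize at test time. If $K\ge1/\epsilon$, the groups can be taken to be the parts of two partitions.*

Letting $\gamma\to0$ shows that no algorithm achieves the guarantee from a finite sample without abstaining.

## 4 Related Work

**Conditional Calibration.** Distribution-free guarantees for every issued score are due to Gupta et al. (2020) and Gupta and Ramdas (2021). Manggala et al. (2025), the closest work, apply them within disjoint groups. Fisch et al. (2022) study calibration on the inputs that a selector accepts. Casacuberta and Kanade (2025) use multigroup calibration to build abstaining classifiers.

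**Multicalibration.** The original definition of Hébert-Johnson et al. (2018) lets each group have its own exceptional subset. We require one abstention region, known to the user and common to all groups. For probability-weighted error, Collina et al. (2026) establish the rate $\tilde\Theta(\epsilon^{-3})$ and leave open the $L_p$ errors with $p\in(2,\infty]$. Definition 2.1 is the $p=\infty$ requirement on issued scores. Noarov and Roth (2026) attain $\tilde O(\epsilon^{-3}+\epsilon^{-2}\log K)$ for the weighted error with a deterministic predictor, and Okoroafor (2026) treats VC classes and swap multicalibration. Theorem 3.3 shows that covering every cell changes the dependence on $K$ from logarithmic to at least linear.

**Techniques.** The choice between adjacent grid values in Algorithm 1 goes back to Foster (1999) and is standard in online multicalibration (Gupta et al., 2022). The product weights are those of Cesa-Bianchi et al. (2007). Fixing one seed per gap between order statistics is an idea of Noarov and Roth (2026). We run the learner in sorted order, so that one martingale handles both generalization and rounding.

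Algorithm 2 is an exponential mechanism (McSherry and Talwar, 2007). That such stability limits selection bias is due to Dwork et al. (2015), and we use the posterior viewpoint of Jung et al. (2020). Charging a point only to the first set that covers it comes from private set cover (Gupta et al., 2010); see also Kaplan et al. (2021). To our knowledge, the cost $\Psi$ and the comparison of $R$ with $R\cup\{j\}$ in Theorem A.2 are new.

Our lower bound adapts the staircase of Collina et al. (2026). Okoroafor (2026) also places many hidden signs on each step. Our argument must in addition handle a learner that chooses which signs to guess.

## 5 Conclusions

We extended conditional QA-calibration from one well-sampled partition to arbitrary groups, and determined its sample complexity up to a constant factor.

**Limitations.** The result is statistical. Both algorithms take time at least exponential in $K$ as written, the constants are not optimized, and we report no experiments. We do not know whether the optimal rate can be attained in polynomial time. The abstention bound is for the whole population, so a very small group may receive no scores. The lower bound does not cover $K<4\log_2(1/\epsilon)$.

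## References

- S. Casacuberta and V. Kanade. Selective omniprediction and fair abstention. NeurIPS, 2025.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- N. Collina, J. Lu, G. Noarov, and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- A. Fisch, T. Jaakkola, and R. Barzilay. Calibrated selective classification. TMLR, 2022.
- D. Foster. A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*, 1999.
- A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. SODA, 2010.
- C. Gupta, A. Podkopaev, and A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. NeurIPS, 2020.
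- C. Gupta and A. Ramdas. Distribution-free calibration guarantees for histogram binning without sample splitting. ICML, 2021.
- V. Gupta, C. Jung, G. Noarov, M. Pai, and A. Roth. Online multivalid learning: means, moments, and prediction intervals. ITCS, 2022.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
- C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS, 2020.
- H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. COLT, 2021.
- P. Manggala, A. Mastakouri, E. Kirschbaum, S. P. Kasiviswanathan, and A. Ramdas. QA-calibration of language model confidence scores. ICLR, 2025. arXiv:2410.06615.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
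- G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

## Appendix A: Proofs for Section 3

### A.1 Guarantee for the Proposal

**Lemma A.1.** *With probability at least $1-2\delta-e^{-n/6}$, the output $f$ of Algorithm 1 satisfies, for every $\phi\in\mathcal F$,*

$$\mathbb E\big[\phi\cdot(\tilde Y-f(X))-r|\phi|-2\phi^2\big]\le\frac{4JL}{n}, \tag{4}$$

*where $\phi$ is evaluated at $(X,f(X))$.*

*Proof.* The Poisson draw exceeds $n$ with probability at most $2^{-n}e^{n/2}\le e^{-n/6}$. We may therefore analyze the algorithm with $M$ untruncated and an unlimited supply of data. Its points $z_t=(x_t,\tilde y_t)$ then form a Poisson process with intensity $\mu=(n/2)P$.

*The weights stay small.* Condition on all the points and on $u_1,\dots,u_{t-1}$, and write $c(v)=c_t(x_t,v)$. The weights are positive, so the triangle inequality gives

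$$\sum_\phi W_t(\phi)-\sum_\phi W_{t-1}(\phi)\le c(v)(\tilde y_t-v)-r|c(v)|\qquad\text{at }v=f_t(x_t).$$

In the first two cases of the algorithm, the right side is nonpositive because $v_1=r$ and $v_m=1-r$. In the third case, its mean over $u_t$ is

$$\frac{c(v_i)\,|c(v_{i+1})|}{c(v_i)+|c(v_{i+1})|}\,(v_{i+1}-v_i-2r)=0.$$

Hence $\mathbb E\sum_\phi W_M(\phi)\le|\mathcal F|$.

*Small weights control the population error.* Fix $\phi$ and condition on all the seeds. Put $\zeta_t(x,y)=1/(1+\ell_\phi(x,f_t(x),y))$. This function is determined by $z_1,\dots,z_{t-1}$. For $t\le M$ define

$$F_t=\zeta_t(z_t)\exp\Big(\int_{\{\tau_{t-1}<T\le\tau_t\}}(1-\zeta_t)\,d\mu\Big).$$

For $t=M+1$, use the same formula without the factor $\zeta_t(z_t)$. For larger $t$, put $F_t=1$.

Given $z_1,\dots,z_{t-1}$, the remaining points form a Poisson process with intensity $\mu$ on $\{T>\tau_{t-1}\}$. So there is no further point with probability $e^{-\mu(T>\tau_{t-1})}$. Since $T$ has no atoms, the next point has the sub-probability law

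$$e^{-\mu(\tau_{t-1}<T\le T(z))}\,\mu(dz)\qquad\text{on }\{T>\tau_{t-1}\}.$$

Multiplying these two expressions by $F_t$ gives the same expressions with $\zeta_t\mu$ in place of $\mu$. They describe the first point of another Poisson process, so their total mass is one. Thus $F_t$ has conditional mean one, and the products $F_1\cdots F_t$ form a nonnegative martingale.

Since $1-\zeta_t=\ell_\phi/(1+\ell_\phi)$, this martingale is eventually equal to

$$B(\phi)=\frac1{W_M(\phi)}\exp\Big(\frac n2\,\mathbb E\Big[\frac{\ell_\phi}{1+\ell_\phi}\Big]\Big),$$

where $\ell_\phi$ is evaluated at $(X,f(X),\tilde Y)$. By Fatou's lemma, $B(\phi)$ has mean at most one.

By Markov's inequality, with probability at least $1-2\delta$, both $\sum_\phi W_M(\phi)$ and $\sum_\phi B(\phi)$ are at most $|\mathcal F|/\delta$. On this event, (2) gives for every $\phi$

$$\frac n2\,\mathbb E\Big[\frac{\ell_\phi}{1+\ell_\phi}\Big]=\log\big(W_M(\phi)B(\phi)\big)\le2JL.$$

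Finally, $\ell_\phi/(1+\ell_\phi)\ge\ell_\phi-2\phi^2$, because $|\ell_\phi|\le|\phi|\le1/8$. ∎

### A.2 Guarantee for Certification

The next result holds for every sample size and assumes nothing about the quality of $f$.

**Theorem A.2.** *Fix any $f$ with values in $V$. With probability at least $1-\delta$, the output $g$ of Algorithm 2 satisfies $|\mathbb E[\tilde Y\mid X\in G_k,\ g(X)=v]-v|\le\epsilon$ on every cell of positive probability.*

*Proof.* We first record the two properties of $\Psi$.

*Stability.* Write each absolute value in (3) as a maximum over a sign. Then $\Psi(R)$ is a maximum of sums with one term per data point. That term is $\epsilon/4$, or $\pm(\tilde y_i-f(x_i))-\epsilon/4$, or zero. All these values lie in $[-1-\epsilon/4,\,1-\epsilon/4]$, so replacing one point changes every $\Psi(R)$ by at most 2. The numerator and the normalizer of $\pi$ each change by a factor of at most $e^\epsilon$. Hence, for samples $D,D'$ that differ in one point,

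$$\pi_D(R)\le e^{2\epsilon}\,\pi_{D'}(R). \tag{5}$$

*One more deletion.* Let $j\notin R$ and $E=C_j\setminus U_R$. Placing $j$ before an optimal sequence for $R\cup\{j\}$ shows that

$$\Phi(R)\ge|\Delta_E|-\frac\epsilon4n_E+\Phi(R\cup\{j\}).$$

Also $n_{U_{R\cup\{j\}}}=n_{U_R}+n_E$. Therefore

$$\pi_D(R\cup\{j\})\ \ge\ \frac J\delta\,\pi_D(R)\exp\Big(\frac\epsilon2\Big(|\Delta_E|-\frac\epsilon2n_E\Big)\Big). \tag{6}$$

*Bad outcomes.* Fix $j=(k,v)$. Call $R$ *bad for $j$* if the set $E=C_j\setminus U_R$ has positive probability and $|\mathbb E[\tilde Y\mid E]-v|>\epsilon$. This property does not depend on the sample, and it implies $j\notin R$. Fix a bad $R$.

Given $\hat R=R$, each sample point $Z_i$ has law $\omega\,dP$, where

$$\omega(z)=\frac{\Pr(\hat R=R\mid Z_i=z)}{\Pr(\hat R=R)}.$$

By symmetry, $\omega$ does not depend on $i$. By (5), $\log\omega$ takes values in an interval of length $2\epsilon$.

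For $s\in[0,1]$, let $P_s$ be the probability measure on $\{X\in E\}$ proportional to $\omega^s\,dP$. A variable confined to an interval has standard deviation at most half its length. So by Cauchy–Schwarz,

$$\Big|\frac d{ds}\mathbb E_{P_s}\tilde Y\Big|=\big|\mathrm{Cov}_{P_s}(\tilde Y,\log\omega)\big|\le\frac12\cdot\epsilon.$$

Since $R$ is bad, it follows that $|\mathbb E_{P_1}\tilde Y-v|\ge\epsilon/2$. Summing over the sample points gives

$$\mathbb E[\Delta_E\mid\hat R=R]=(\mathbb E_{P_1}\tilde Y-v)\;\mathbb E[n_E\mid\hat R=R],$$

and hence

$$\mathbb E\Big[\,|\Delta_E|-\frac\epsilon2n_E\ \Big|\ \hat R=R\Big]\ge0.$$

Now average (6) over $D$ and apply Jensen's inequality:

$$\Pr(\hat R=R\cup\{j\})\ge\frac J\delta\Pr(\hat R=R)\;\mathbb E\Big[e^{\frac\epsilon2(|\Delta_E|-\frac\epsilon2n_E)}\ \Big|\ \hat R=R\Big]\ge\frac J\delta\Pr(\hat R=R).$$

The sets $R\cup\{j\}$ are distinct for distinct bad $R$, so the left sides sum to at most one. Thus $\hat R$ is bad for $j$ with probability at most $\delta/J$. The cell $G_k\cap\{g=v\}$ equals $C_j\setminus U_{\hat R}$, so a union bound over the $J$ indices completes the proof. ∎

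### A.3 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* If $\gamma\ge1$, then $g\equiv\bot$ and all three claims hold. Assume $\gamma<1$. Then

$$n\ge N/3\ge700\,JL/\epsilon^2, \tag{7}$$

so $e^{-n/6}\le\delta$. By Lemma A.1, (4) holds except with probability $3\delta$. Condition on an $f$ that satisfies it. We exclude four further events, each of probability at most $\delta$, for a total of $7\delta=\alpha$.

*Part 1.* Exclude the failure event of Theorem A.2. Every cell is determined by $(H,\beta(X),T)$. The key either equals $H$ or is independent of everything else, so Definition 3.2 also holds given this triple. The means of $Y$ and $\tilde Y$ on a cell therefore differ by at most $\nu$.

*Part 2.* For a signed list $\chi$, evaluated at $(x,f(x))$, put

$$\xi_\chi(x,y)=\chi\cdot(y-f(x))-4\lambda|\chi|.$$

Since $4\lambda=\epsilon/4$, we have $\Phi(\emptyset)=\max_\chi\sum_i\xi_\chi(x_i,\tilde y_i)$.

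We use $|\xi_\chi|\le\frac98|\chi|$ and the inequality $e^u\le1+u+\frac34u^2$ for $|u|\le1$. They give

$$\mathbb E\,e^{\lambda\xi_\chi}\le1+\mathbb E\big[\lambda\chi\cdot(\tilde Y-f(X))-3\lambda^2|\chi|\big]\le1+\frac{4JL}n.$$

The last step is (4) for $\phi=\lambda\chi$, together with $r\le\lambda$. Over the second sample, $e^{\lambda\Phi(\emptyset)}$ therefore has mean at most $|\mathcal F|e^{4JL}$. By Markov's inequality and (2), except with probability $\delta$,

$$\Psi(\emptyset)=\Phi(\emptyset)\le5JL/\lambda=80JL/\epsilon.$$

The normalizer of $\pi$ is at least $e^{-\epsilon\Psi(\emptyset)/2}$. Hence

$$\pi\big\{R:\Psi(R)>\Psi(\emptyset)+4JL/\epsilon\big\}\le(1+J/\delta)^Je^{-2JL}\le e^{-JL}\le\delta.$$

Outside this event as well,

$$n_{U_{\hat R}}\le\frac4\epsilon\Psi(\hat R)\le\frac{336JL}{\epsilon^2}.$$

For each fixed $R$, the variable $e^{-n_{U_R}}$ has mean at most $e^{-nP(U_R)/2}$. Apply Markov's inequality and a union bound over the $2^J$ sets. Except with probability $\delta$, every $R$ satisfies $nP(U_R)/2\le n_{U_R}+JL$. We conclude that

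$$P(U_{\hat R})\le\frac{673JL}{n\epsilon^2}\le\gamma.$$

*Part 3.* Write $d=H-f(X)$ and $I=\mathbf 1\{X\notin U_{\hat R}\}$. Inequality (4) holds for all tests of the second kind, and so for the one indexed by $\hat R$. It gives

$$\mathbb E\big[I\big(d(\tilde Y-f(X))-r|d|-d^2/4\big)\big]\le32JL/n.$$

Definition 3.2 gives $\mathbb E[Id(Y-\tilde Y)]\le\nu\,\mathbb E[I|d|]$. Also $(f-Y)^2-(H-Y)^2=2d(Y-f)-d^2$. The quantity in part 3 is therefore at most

$$\frac{64JL}n+\mathbb E\Big[I\Big(2(r+\nu)|d|-\frac{d^2}2\Big)\Big]\le\frac{64JL}n+2(r+\nu)^2.$$

By (7) and $r\le\epsilon/16$, this is at most $\epsilon^2/10+\epsilon^2/64+4\nu^2\le\epsilon^2/8+4\nu^2$. ∎

*Proof of Corollary 3.2.* Condition on the membership vectors of the separate sample. This fixes $\mathcal X_0$, and the points within each intersection are i.i.d. from its conditional law. This is the situation in which (1) is proved. So with probability at least $1-\alpha$, the error is at most $\epsilon_b+\nu$ on every set $\{\beta=s,\ g=p\}$ inside $\mathcal X_0$.

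Membership in $G_k\setminus\mathcal X_0$ is a function of $\beta$, so these groups also have misspecification at most $\nu$. By Theorem 3.1, with probability at least $1-\alpha$, their cells have error at most $\epsilon+\nu$ and the abstention rate is at most $\gamma$.

Each cell $G_k\cap\{g=p\}$ is a disjoint union of sets of these two kinds. Its mean is a weighted average of their means, which proves the claim. ∎

### A.4 Proof of Theorem 3.3

*The groups.* Let $w$ be the largest power of two with $w\le1/(16\epsilon)$, and let $u=\lfloor K/2\rfloor$. Take $uw$ QA pairs, indexed by $(i,j)$ with row $0\le i<u$ and column $0\le j<w$. Each row is a group. For each of the $\log_2w$ binary digits of $j$, add two *digit groups*, one for each value of the digit. There are $u+2\log_2w\le K$ groups in all.

If $K\ge1/\epsilon$, we may use the $w\le K/2$ columns in place of the digit groups. The family then consists of two partitions. Each digit group is a disjoint union of columns, so calibration on the columns implies calibration on the digit groups. The argument below therefore covers both families.

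*The distributions.* Call $(i,j)$ *hard* if $i,j\ge1$, and let $J_0=(u-1)(w-1)$ be the number of hard pairs. The hypotheses give $K\ge24$, $w\ge4$ and $w>1/(32\epsilon)$. Hence

$$J_0\ge33\qquad\text{and}\qquad J_0\ge K/(160\epsilon). \tag{8}$$

Give each hard pair probability $2\gamma/J_0$. Spread half of the remaining mass evenly over row 0, and half evenly over column 0. Every group then has probability at least $1/(2K)$.

Let $H$ be uniform on $[0,1]$ and independent of everything else. Let $\tilde Y=Y$ have mean

$$\eta_{ij}=\eta_j+2\epsilon\sigma_{ij},\qquad \eta_j=\tfrac14+(8j+2)\epsilon.$$

The $\sigma_{ij}$ are independent uniform signs on the hard pairs and zero elsewhere. All means lie in $[1/4,3/4]$. Every mean in a column exceeds every mean in a lower column by at least $4\epsilon$.

*A calibrated score reveals the signs.* Let $g$ be $\epsilon$-QA calibrated, and suppose it issues some $p$ with positive probability in two or more columns. Take the most significant digit on which those columns do not all agree. The columns with digit 0 all lie below those with digit 1. The two corresponding cells at score $p$ have positive probability, and their means differ by at least $4\epsilon$. They cannot both be within $\epsilon$ of $p$.

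So each score is issued in only one column. Intersecting with row $i$, we find that every score issued with positive probability at $(i,j)$ is within $\epsilon$ of $\eta_{ij}$. For a hard pair, this forces $\operatorname{sign}(p-\eta_j)=\sigma_{ij}$.

If $g$ also abstains with probability at most $\gamma$, then at least $J_0/2$ hard pairs receive a score with positive probability. The law of $X$ does not depend on $\sigma$, so these pairs and their scores can be read off from $g$. The algorithm thus yields a rule that, with probability at least $1-\alpha$, guesses at least $J_0/2$ signs of its own choosing and makes no mistake.

*Guessing that many signs is costly.* Given the data, the signs are independent. Let $\Lambda_{ij}$ be the posterior log-odds of $\sigma_{ij}$. Given $\sigma$, it is a sum of $N$ independent terms.

Each term vanishes unless the observation falls on $(i,j)$, which has probability $2\gamma/J_0$. In that case its absolute value is at most $16\epsilon$. Its conditional mean is then, up to sign, a Kullback–Leibler divergence between two Bernoulli laws. Bounding this by the $\chi^2$ divergence gives at most $(4\epsilon)^2/(3/16)\le256\epsilon^2$. Put

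$$s=512N\gamma\epsilon^2/J_0,\qquad \kappa=s+\sqrt s.$$

Given $\sigma$, the absolute mean and the variance of $\Lambda_{ij}$ are both at most $s$. Hence $\mathbb E|\Lambda_{ij}|\le\kappa$.

By Markov's inequality applied twice, with probability at least $1/2$ at most $J_0/4$ hard pairs have $|\Lambda_{ij}|>8\kappa$. On this event, any $J_0/2$ guesses include at least $J_0/4$ with $|\Lambda_{ij}|\le8\kappa$. Each of these is wrong with posterior probability at least $e^{-8\kappa}/2$, independently of the others. Therefore

$$\alpha\ge\tfrac12\Big(1-\exp\big(-J_0e^{-8\kappa}/8\big)\Big).$$

Since $-\log(1-2\alpha)\le3\alpha$ for $\alpha\le1/4$, we obtain

$$8\kappa\ge L_0:=\log\frac{J_0}{24\alpha}.$$

By (8), $L_0\ge1$ and $L_0\ge\log(K/\epsilon\alpha)-9$. Together these give $L_0\ge\frac1{10}\log(K/\epsilon\alpha)$.

From $\kappa\ge1/8$ we get $s\ge1/100$, and so $\kappa\le11s$. Thus $s\ge L_0/88$, that is,

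$$N\ge\frac{J_0L_0}{88\cdot512\,\gamma\epsilon^2}\ge c\,\frac{K\log(K/\epsilon\alpha)}{\gamma\epsilon^3}.\qquad∎$$
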